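# Minimax Regret against the Best Markov State Representation in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent acts in a single stream without resets. It is given $K$ maps from histories to finite state sets, and should earn as much as the best map that induces a Markov decision process (MDP). The known $\sqrt T$ regret bounds cover maps that remain Markov given the entire history. All such maps have the same optimal average reward, so none of them is better than another.

We determine the minimax regret for maps that are Markov for an agent who uses them, whose values can differ. If one of two maps may be non-Markov, it is linear. If all $K$ are Markov, it is $T^{1-1/(2K+2)}$, up to factors polynomial in the size of the MDPs and in $\log T$. For MDPs of fixed size it is $T^{2/3}$ when the horizon is known, and $T/(\log T)^{1+o(1)}$ when it is not. We also identify a parameter that restores the $\sqrt T$ rate, and give matching bounds in terms of it.

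## 1. Introduction

A reinforcement learning agent is rarely handed its states. It receives observations, and has to decide how to summarize their history. Maillard et al. (2011, 2013) turned this into a regret problem. Given several summaries, called *models*, some of which induce an MDP, the agent must compete with the Markov model of highest optimal average reward.

"Inducing an MDP" has two meanings. A model may predict its next state and reward as well as the whole history does, in which case we call it *sufficient*. Or the environment may merely be an exact MDP for every agent that looks at it through the model, in which case we call the model *Markov*. This paper treats the second meaning.

**Motivation.** Only the second meaning allows one Markov model to be better than another. Suppose that at each step two sensors give fresh noisy clues about the best action. Each sensor alone defines an MDP, and so does ignoring both. These three MDPs generally have different values, and none of the three models is sufficient. The distinction is the controlled analogue of strong and weak lumpability (Kemeny & Snell, 1960). In representation learning, Allen et al. (2021) similarly relax bisimulation by asking for the Markov property only under policies that use the abstraction.

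Selecting among such models has a difficulty of its own. To one model, actions based on another look like an exponentially unlikely run of luck. The Markov property says little about what follows such a run. Trying one model can therefore spoil the others.

**Previous work.** Maillard et al. (2011) obtained regret $\tilde O(T^{2/3})$, and the OMS algorithm of Maillard et al. (2013) improved this to $\tilde O(\sqrt{KT})$. Ortner et al. (2014, 2019) treated approximate models and improved the dependence on the other parameters. These analyses apply concentration bounds in one model after the learner has acted on others, which is justified for sufficient models. Masoumian & Wright (2024) brought regret balancing (Abbasi-Yadkori et al., 2020) to average rewards, assuming explicitly that all well-specified classes have the same value.

Against arbitrary adaptive environments, linear regret is unavoidable (Arora et al., 2012), and strong forms of asymptotic optimality can fail (Lattimore & Hutter, 2011). Ryabko & Hutter (2008) obtain positive results by assuming that an agent can recover from its past. In our lower bounds, the environment seen through the comparator is exactly an MDP of small diameter.

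**Contribution.** We prove upper and lower bounds for each row below. Here $S$, $A$ and $D$ bound the number of states, the number of actions and the diameter. Logarithmic factors are ignored, except in the fourth row.

| Models | Horizon | Minimax regret |
|---|---|---|
| at least one Markov | known | $\Theta(T)$ |
| all Markov, up to $\mathrm{poly}(S,A,D)$ | known | $T^{1-1/(2K+2)}$ |
| all Markov, $S,A,D$ fixed | known | $T^{2/3}$ |
| all Markov, $S,A,D,K$ fixed | unknown | $T/(\log T)^{1+o(1)}$ |
| one Markov with carry-over $B\gtrsim\log T$, up to $\mathrm{poly}(S,A,D)$ | known | $\min\{T,\sqrt{KBT}\}$ |

The main tool is Lemma 3. It lets an environment falsify the rewards of one model in proportion to the use made of the others, while every model stays exactly Markov.

**Outline.** Section 2 gives the definitions, Section 3 the algorithms and Section 4 the results. Upper bounds are proved in Section 5 and lower bounds in Section 6. Section 7 lists what remains open.

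## 2. Setting

**Environment.** At time $t$ the learner knows the history $h_t=(o_1,a_1,r_1,\dots,o_t)$ and picks one of $A\ge2$ actions. The environment draws $(r_t,o_{t+1})$ from a law depending on $(h_t,a_t)$. Observations and rewards take countably many values, and $r_t\in[0,1]$.

**State representation models.** A model $\phi$ maps histories to a set of $S_\phi$ states. With $s_t=\phi(h_t)$, its *view* is $y_t=(s_1,a_1,r_1,\dots,s_t)$. A *$\phi$-policy* chooses $a_t$ from $y_t$ and private randomness. The model is *Markov* if there is a kernel $p$ such that, under every $\phi$-policy,
$$\mathbb P(r_t,s_{t+1}\mid y_t,a_t)=p(r_t,s_{t+1}\mid s_t,a_t).\tag{1}$$
It is enough to check (1) under uniformly random actions, because the action probabilities of a $\phi$-policy cancel in the law of $h_t$ given $y_t$. The model is *sufficient* if (1) holds with $h_t$ in place of $y_t$.

Write $M(\phi)$ for the MDP with kernel $p$, and $\rho^\star(\phi)$ for its optimal average reward. Its diameter is assumed finite, and $D(\phi)$ is the larger of the diameter and 1.

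**Carry-over.** A $\phi$-policy is *started afresh* at time $t$ if it uses only the view from $s_t$ on. The *carry-over* of a Markov model is the least $B(\phi)\in[0,\infty]$ with the following property. After any possible history, under any $\phi$-policy started afresh, each finite continuation of the view is at most $e^{B(\phi)}$ times as likely as in $M(\phi)$ from the same state. Sufficient models are those with $B(\phi)=0$.

We say that there are *$X$ hidden states* if there is a process $x_t$ with $X$ values such that $s_t$ is a fixed function of $x_t$, and the law of $(r_t,o_{t+1},x_{t+1})$ given the whole past depends only on $(x_t,a_t)$. This covers any finite partially observable MDP together with a model computed by a finite automaton.

**Problem description.** The learner is given $\Phi=\{\phi_1,\dots,\phi_K\}$. Its regret against a Markov model $\phi\in\Phi$ is
$$\Delta(\phi,T)=T\rho^\star(\phi)-\sum_{t\le T}r_t .$$
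Let $\phi^\star$ be a Markov model of largest value. When all models are Markov, put $S=\max_\phi S_\phi$ and $D=\max_\phi D(\phi)$.

We use two known facts about an MDP with at most $S$ states and diameter at most $D$, where $D\ge1$. Let $b\ge1$.

* **(F1)** (Jaksch et al., 2010, Theorem 2.) From any state, with probability at least $1-e^{-b}$, UCRL2 with confidence parameter $e^{-b}$ has regret at most $34DS\sqrt{A\ell(b+\log\ell)}$ after $\ell$ steps, for all $\ell$ simultaneously.
* **(F2)** (Puterman, 1994; Bartlett & Tewari, 2009.) Some function $g$ of span at most $D$ satisfies $\rho^\star+g(s)=\max_a\mathbb E[r+g(s')\mid s,a]$. By Azuma's inequality, any policy therefore earns at most $\ell\rho^\star+3D\sqrt{\ell b}$ in $\ell$ steps, with probability at least $1-e^{-b}$.

For a sufficient model, (F2) applies to every strategy, including those that use other models. Hence all sufficient models have the same value.

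## 3. Algorithms

**High-level overview.** Like the algorithm of Maillard et al. (2011), both of ours use fresh runs of UCRL2 as a black box. The first is for sets in which all models are Markov. It makes each trial so much longer than the whole past that the past cannot distort it.

> **Algorithm 1: Growing Trials, $\mathrm{GT}(t_0,W,\delta)$.** It starts after $t_0\ge1$ steps. Here $W\ge2$ is an integer and $t_k=t_0W^k$.
>
> 1. For $k=1,\dots,K$, run UCRL2 afresh on $\phi_k$ in steps $t_{k-1}+1,\dots,t_k$.
> 2. Then run UCRL2 afresh on the model whose trial had the largest average reward.
>
> A run that starts after $t$ steps uses confidence parameter $e^{-b}$ with $b=t\log A+\log(3K/\delta)$.

The second allows non-Markov models. Its reward test and its penalty for complex models are adapted from OMS.

> **Algorithm 2: Descending Offers, $\mathrm{DO}(\eta)$,** with $0<\eta\le1$.
>
> 1. For each $\phi\in\Phi$ and $\hat D,b\in\{1,2,4,\dots\}$, put $\omega=34\hat DS_\phi\sqrt{2Ab}$ and $\epsilon=\eta\omega^2$. If $\epsilon\le1$, the triple $(\phi,\hat D,b)$ makes one *offer* of each value $v\in\{0,\epsilon,2\epsilon,\dots\}\cap[0,1]$.
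> 2. Take the offers in order of decreasing value. For each, run UCRL2 afresh on $\phi$ with confidence parameter $e^{-b}$. Stop at the first $\ell$ for which its $\ell$ steps have earned less than $\ell(v+\epsilon)-\omega\sqrt\ell$.
> 3. If no offer is left, act arbitrarily.

**Details.** We use GT in two ways, and also consider a simpler rule.

* *Known horizon.* After one arbitrary step, run $\mathrm{GT}(1,\lfloor T^{1/(K+1)}\rfloor,\delta)$. If $T<2^{K+1}$, act arbitrarily.
* *Unknown horizon.* Draw $U$ uniformly from $[0,1)$. For $j=0,1,\dots$, start $\mathrm{GT}(T_j,4^{j+1},2^{-j})$ after $T_j=\lceil\exp(2^{j+U})\rceil$ steps, abandoning the previous call.
* *Blind exploration.* Act uniformly at random for $\lceil T^{2/3}\rceil$ steps. Then run UCRL2 afresh, with confidence parameter $\delta/(3K)$, on the model whose empirical MDP has the largest optimal average reward.

## 4. Main results

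Below, $c>0$ denotes a universal constant, and "large $T$" means larger than a universal constant. The lower bounds hold for randomized algorithms.

**Theorem 1 (arbitrary models).** *There is a set of two models, with six actions and at most six states, with the following property. For all integers $100\le C\le T/10$ and every algorithm, there are an environment and a Markov model $\phi$ in the set, with $D(\phi)\le6$ and at most $12(C+1)$ hidden states, such that*
$$\mathbb E\Delta(\phi,T)\ge C/50 .$$
*In particular, the minimax regret is at least $T/1000$ for $T\ge1000$.*

Sublinear regret thus needs a further assumption. The next three theorems assume that every model is Markov.

**Theorem 2 (the optimal exponent).**

*(a) If all models are Markov, GT with known horizon satisfies, with probability at least $1-\delta$,*
$$\Delta(\phi^\star,T)\le200\,DS\sqrt{A\log(3AKT/\delta)}\;T^{1-\frac1{2K+2}} .$$

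*(b) For large $T$ and $2\le K\le T$, there are $K$ models with $A=2$ and $S=O(\log T)$ with the following property. For every algorithm there is an environment in which all of them are Markov, $D=O(\log T)$, and*
$$\mathbb E\Delta(\phi^\star,T)\ge c\,T^{1-\frac1{2K+2}}/\log^4T .$$

The exponent has a simple reading. Evaluating a model to accuracy $\epsilon$ takes $\epsilon^{-2}$ times as long as has been spent on the others. There are $K$ evaluations and one return to the winner, so $T\approx\epsilon^{-2(K+1)}$. Random actions avoid this, at a cost exponential in $S$.

**Theorem 3 (models of fixed size).**

*(a) If all models are Markov and $T\ge3$, blind exploration has regret at most $(ADS)^{O(S)}T^{2/3}\sqrt{\log(KT/\delta)}$ with probability at least $1-\delta$.*

*(b) There are two models with $A=2$ and $S\le156$ with the following property. For large $T$, every algorithm has $\mathbb E\Delta(\phi^\star,T)\ge cT^{2/3}$ in some environment in which both are Markov and $D\le156$.*

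Restarting an algorithm does not erase its past, and the doubling trick fails.

**Theorem 4 (unknown horizon).**

*(a) If all models are Markov, GT with unknown horizon satisfies, for all $T\ge16$,*
$$\mathbb E\Delta(\phi^\star,T)=O\Big(\big(K\log\log T+DS\sqrt{A\log(AK)}\big)\frac T{\log T}\Big).$$

*(b) There are three environments, in each of which both models of Theorem 3(b) are Markov, with the following property. For every algorithm, in one of the three,*
$$\mathbb P\Big(\limsup_T\frac{\Delta(\phi^\star,T)}T>0\Big)>0\quad\text{and}\quad\sum_{k\ge1}2^{-k}\,\mathbb E\Delta(\phi^\star,52\cdot2^k)=\infty .$$
*In particular, its expected regret is not $O\big(T/(\log T\,(\log\log T)^2)\big)$.*

The last theorem interpolates between sufficient models and general Markov models.

**Theorem 5 (bounded carry-over).**

*(a) Let $T\ge3$, let $\phi\in\Phi$ be Markov, and let the other models be arbitrary. With probability at least $1-\delta$, DO satisfies*
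$$\Delta(\phi,T)\le4\cdot10^4\,D(\phi)^2S_\phi^2A\,b_0\,\eta T+\frac{2K}\eta\log_2^3\frac2\eta ,$$
*where $b_0=B(\phi)+\log(T/\delta)$. With $X$ hidden states, the same holds with $b_0=(X+1)\log(2XT^2/\delta)$.*

*(b) Take the models of Theorem 2(b), and $240\log T\le B\le\infty$. For every algorithm there are an environment and a Markov model $\phi$, with $D(\phi)=O(\log T)$ and $B(\phi)\le B$, such that*
$$\mathbb E\Delta(\phi,T)\ge c\min\{T,\sqrt{KBT}\}/\log^4T .$$
*If all models are required to be Markov with carry-over at most $B$, the lower bound is $c\min\{T^{1-1/(2K+2)},\sqrt{KBT}\}/\log^4T$.*

For known $B$, the choice $\eta=\sqrt{K/(BT)}$ and Theorem 2(a) match both lower bounds, up to factors polynomial in $S,A,D,\log T$. The choice $\eta=\sqrt{K/T}$ gives order $\sqrt{KT}$ without knowledge of $B$, $X$ or $D$.

**Comparison with the OMS algorithm.** Nothing here contradicts the $\sqrt T$ bound of OMS for sufficient models. Theorem 1 shows that under definition (1) no algorithm has such a bound. Theorems 2–4 show that this remains so when every model is Markov. By Theorem 4(b), even the qualitative goal of almost surely reaching the best model's average reward is unattainable.

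## 5. Regret analysis of the GT and DO strategies

### 5.1 Restarting in a Markov model

**Lemma 1.** *Let $\phi$ be Markov. Follow any strategy for $t$ steps, and then start a $\phi$-policy $\pi$ afresh. Let $E$ be an event about finitely many steps of the subsequent view. Suppose that in $M(\phi)$ under $\pi$ it has probability at most $\alpha$ from every state. Then*

1. *$\mathbb P(E)\le A^t\alpha$;*
2. *$\mathbb P(E)\le e^{B(\phi)}\alpha$;*
3. *with $X$ hidden states, $\mathbb P(E)\le\gamma^{-X}\alpha+(t+1)X\gamma$ for all $\gamma\in(0,1)$.*

*Proof.* Each history of $t$ steps is at most $A^t$ times as likely as under uniform actions. Uniform actions followed by $\pi$ form a $\phi$-policy, under which $E$ has probability at most $\alpha$. This proves 1. Part 2 is the definition of carry-over.

For 3, call a hidden state *likely* if it can be reached from an initial hidden state of probability at least $\gamma$, by transitions that each have probability at least $\gamma$ under some action. Under any strategy, $x_{t+1}$ fails to be likely with probability at most $(t+1)X\gamma$. Following a shortest path, a fixed action sequence reaches a given likely state $x$ with probability at least $\gamma^X$. That sequence followed by $\pi$ is a $\phi$-policy, so $\gamma^X\,\mathbb P(E\mid x)\le\alpha$. ∎

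### 5.2 All models Markov

**Lemma 2.** *Suppose all models are Markov and $T\ge t_0W^{K+1}$. Put $\kappa=\log A+t_0^{-1}\log(3KT/\delta)$. Whatever strategy is used in the first $t_0$ steps, $\mathrm{GT}(t_0,W,\delta)$ satisfies, with probability at least $1-\delta$,*
$$\Delta(\phi^\star,T)\le132\,DS\sqrt{A\kappa/W}\;T .$$

*Proof.* Consider (F1) and (F2) for each trial, and (F1) for each of the $K$ possible final runs. By Lemma 1, each of these $3K$ statements fails with probability at most $A^te^{-b}=\delta/(3K)$. Suppose that none of those concerning the runs actually made fails.

A run of length $\ell$ that starts after $t$ steps has $b+\log\ell\le t\kappa$. A trial has $\ell\ge tW/2$. Its average reward is therefore within $\xi=34DS\sqrt{2A\kappa/W}$ of the value of its model, and the selected model has value at least $\rho^\star(\phi^\star)-2\xi$. Hence
$$\Delta(\phi^\star,T)\le t_K+2\xi T+34DS\sqrt{AT\,t_K\kappa}.$$
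Now use $t_K\le T/W$ and $A\kappa\ge1$. ∎

**Proof of Theorem 2(a).** The bound is trivial if $T<2^{K+1}$. Otherwise apply Lemma 2 with $t_0=1$ and $W\ge T^{1/(K+1)}/2$. ∎

**Proof of Theorem 4(a).** Let $j$ satisfy $T_j\le T<T_{j+1}$, that is, $2^{j+U}\le\log T<2^{j+1+U}$. Then $T_j>\sqrt T$ and $\frac14\log T<2^j\le\log T$. The variable $V=\log_2\log T-j-U$ is uniform on $[0,1)$, and
$$\log(T/T_j)\ge(1-2^{-V})\log T-1\ge\tfrac12V\log T-1 .$$
Since $W=4^{j+1}=\Theta(\log^2T)$, the event $T<T_jW^{K+1}$ has probability $O(K\log\log T/\log T)$. On it, bound the regret by $T$. Outside it, apply Lemma 2 conditionally on $U$, with $\kappa=O(\log(AK))$ and $\delta\le4/\log T$. ∎

**Proof of Theorem 3(a).** Random actions form a $\phi$-policy for every $\phi$. So during exploration each view is an exact trajectory of its MDP.

Any state leads to any other along transitions of probability at least $1/(SD)$. Otherwise, the set reachable along such transitions would be left with probability less than $1/D$ per step, contradicting the diameter bound. Hence each block of $S$ steps visits a given state-action pair with conditional probability at least $(ADS)^{-S}$.

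We may assume that the claimed bound is less than $T$. By Azuma's inequality, with probability at least $1-\delta/3$ every pair in every model is then visited at least $(ADS)^{-O(S)}T^{2/3}$ times. Apply Hoeffding's inequality with a union bound over models, pairs and visit counts. Outside a further event of probability $\delta/3$, the empirical rewards and transitions satisfy
$$|\hat r-r|+D\|\hat p-p\|_1\le\xi:=(ADS)^{O(S)}T^{-1/3}\sqrt{\log(KT/\delta)}$$
at every pair. The function $g$ of (F2) then solves the empirical optimality equation up to $\xi$. So each empirical value is within $\xi$ of the true one.

For each fixed $\phi$, random actions followed by UCRL2 on $\phi$ form a $\phi$-policy. Thus (F1) holds for the selected model with probability at least $1-\delta/3$. The regret is at most $\lceil T^{2/3}\rceil+2\xi T$ plus the bound in (F1). ∎

### 5.3 Bounded carry-over: proof of Theorem 5(a)

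**One offer is never stopped.** Take the triple $(\phi,\hat D,b)$ with $D(\phi)\le\hat D<2D(\phi)$ and $b_0\le b<2b_0$. Its step satisfies $\epsilon^\star\le2\cdot10^4D(\phi)^2S_\phi^2Ab_0\eta$. If $\rho^\star(\phi)<\epsilon^\star$, the claim is trivial. Otherwise this triple has an offer $v^\star$ with
$$\rho^\star(\phi)-2\epsilon^\star<v^\star\le\rho^\star(\phi)-\epsilon^\star .$$
As $b\ge\log T$, this offer is stopped by time $T$ only if its run violates (F1). Sum Lemma 1 over the $T$ possible starting times, using part 2, or part 3 with $\gamma=\delta/(2XT^2)$. The violation has probability at most $\delta$. Outside this event, every executed offer has value at least $v^\star$.

**Summing over offers.** A run of length $\ell$ has not been stopped after $\ell-1$ steps. Its reward therefore falls short of $\ell v^\star$ by at most
$$1+\omega\sqrt{\ell-1}-(\ell-1)(v+\epsilon-v^\star)\le1+\frac{\omega^2}{4(v+\epsilon-v^\star)} .$$
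A triple has at most $1/\eta$ offers. Its $k$-th smallest value among those at least $v^\star$ has $v+\epsilon-v^\star\ge k\eta\omega^2$. So the triple contributes at most
$$\sum_{k\le1/\eta}\Big(1+\frac1{4\eta k}\Big)\le\frac2\eta\log_2\frac2\eta .$$
At most $K\log_2^2(2/\eta)$ triples make offers. Adding $2\epsilon^\star T$ gives the claim. ∎

## 6. Lower bounds

### 6.1 A hidden queue: proof of Theorem 1

The idea comes from Burke's (1956) theorem that a stationary queue has memoryless output. The update rule below is the carrier of the box-ball system (Takahashi & Matsukidaira, 1997).

Actions and observations lie in $\mathbb Z_6$, and observations are independent and uniform. Model $\phi_1$ returns $o_t$, and $\phi_2$ is constant. Put $Z_t=1$ if $a_t=o_t$, $Z_t=-1$ if $a_t=o_t+1$, and $Z_t=0$ otherwise.

**First environment.** The reward is Bernoulli with mean $2/3+Z_t/10$. Then $\phi_1$ is sufficient and has diameter 6. With $J=\#\{t\le T:Z_t=0\}$, the expected regret $\Delta_1$ against it is at least $\mathbb EJ/10$.

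**Second environment.** There is a hidden queue $Q_t\in\{0,\dots,C\}$ with initial law $\pi(k)\propto2^{-k}$. There is also an independent hidden geometric time $\sigma\ge1$ of mean $C$. The input is $I_t=|Z_t|$ for $t\le\sigma$, and an independent Bernoulli$(1/3)$ variable afterwards.

The update $(Q_t,I_t)\mapsto(Q_{t+1},F_t)$ exchanges $(k,1)$ with $(k+1,0)$ for $k<C$, and fixes $(0,0)$ and $(C,1)$. Rewards are as in the first environment for $t\le\sigma$, and equal $1-F_t$ afterwards.

**The constant model is Markov.** The update is a bijection that preserves the sum of the two coordinates. It therefore preserves $\pi\otimes\mathrm{Ber}(1/3)$, whose weights are proportional to $2^{-(Q+I)}$.

Fix a $\phi_2$-policy and condition on $\sigma$. We show by induction that $Q_t\sim\pi$ given the view. For $t\le\sigma$, the variables $Q_t$, $I_t\sim\mathrm{Ber}(1/3)$ and $r_t\sim\mathrm{Ber}(2/3)$ are independent, so $Q_{t+1}\sim\pi$ given $r_t$. For $t>\sigma$, we have $(Q_{t+1},F_t)\sim\pi\otimes\mathrm{Ber}(1/3)$. In both cases $r_t$ is Bernoulli$(2/3)$ given the view. So $\phi_2$ is Markov with value $2/3$. As hidden state take $(Q_t,\mathbf 1\{t\le\sigma\},o_t)$.

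**Its regret.** Since $F_t=I_t+Q_t-Q_{t+1}$, the expected regret against $\phi_2$ satisfies
$$\Delta_2\ge-C/10+\mathbb EQ_{\min(\sigma,T)+1}-\mathbb EQ_{T+1}.$$
Couple the two environments so that they agree up to time $\sigma$. By induction, for $t\le\sigma$ the queue $Q_{t+1}$ is at least $\min(C,t)$ minus twice the number of zero inputs so far. Hence
$$\mathbb EQ_{\min(\sigma,T)+1}\ge\mathbb E\min(C,\sigma)-2\mathbb EJ\ge0.63C-2\mathbb EJ .$$

After time $\sigma$, the variable $V_t=2^{Q_t/2}$ satisfies $\mathbb E[V_{t+1}\mid V_t]\le0.95V_t+0.2$. Given $\sigma\le3C$, it follows that $\mathbb EV_{T+1}\le0.95^{7C}2^{C/2}+4\le5$, and then $\mathbb EQ_{T+1}\le5$ by Jensen's inequality. Also $\mathbb P(\sigma>3C)\le0.05$. Therefore $\mathbb EQ_{T+1}\le0.05C+5$.

Altogether $\Delta_2+20\Delta_1\ge0.48C-5\ge0.43C$. One of the two regrets is thus at least $C/50$. ∎

### 6.2 Falsifying rewards while staying Markov

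**Rounds and arms.** From now on actions and observations lie in $\{\pm1\}$, and observations are independent and uniform. Fix $d\ge1$ and put $q=2^{-d}$. Time is divided into rounds of $H=\lceil\log_2K\rceil+d+1$ steps. Each *arm* $i\le K$ has a distinct name of $\lceil\log_2K\rceil$ letters.

Round $n$ is a *pull of $i$* if its first actions spell the name of $i$ and its next $d$ actions satisfy $a_t=o_t$. On a pull, let $z_n=a_to_t$ at the last step of the round. Otherwise let $z_n=0$.

All rewards are zero except the last of each round, which is $(1+w_n)/2$ with $w_n\in\{\pm1\}$. The conditional mean of $w_n$ is $z_n\theta^i_n$ on a pull of $i$, and zero if there is no pull. Here $\theta_n^i\in[-\frac34,\frac34]$ is a function of the *record*, by which we mean the names spelled and the values $z_l,w_l$ in rounds $l<n$. These functions specify the environment. On a pull of $i$, the variable $v_n=z_nw_n$ has mean $\theta_n^i$.

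Let $N_n^i$ be the number of pulls of $i$ before round $n$, and let $N_n^{-i}=\sum_{j\ne i}N_n^j$.

**Models.** Model $\phi_i$ reports the position in the round, and whether the round's actions so far agree with a pull of $i$. If they do, it also reports $o_t$. It has at most $3H$ states.

Let $M_i(\mu)$ be the MDP on these states in which $w_n$ has mean $z_n\mu$ on pulls of $i$, and mean zero in all other rounds. For $\mu\ge0$ its value is $(1+\mu)/(2H)$. Its diameter is at most $3H$: finish the current round, and then reach the target with probability at least $1/2$ in each further round.

Suppose we would like arm $i$ to behave according to some function $u_n^i\in[0,\frac12]$ of the record, although its nominal mean is $\mu_i\in[0,\frac12]$. Put
$$\Lambda_n^i=\sum_{l<n:\ l\text{ is a pull of }i}\log\frac{1+u_l^iv_l}{1+\mu_iv_l}.$$
Each summand has absolute value at most $\log2$.

**Lemma 3.** *Let $\mathcal I$ be a set of arms, $\lambda>0$, and $\tau_n\ge0$ with $\sum_n\tau_n\le\frac14$. Suppose that for $i\in\mathcal I$ we have $u_n^i\ne\mu_i$ only if*
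$$\Lambda_n^i\le\lambda N_n^{-i}-2qe^\lambda n+\log\tau_n .\tag{2}$$
*Then there is an environment with $|\theta_n^i-u_n^i|\le\tau_n$ for all $i,n$, in which every $\phi_i$ with $i\in\mathcal I$ is Markov with MDP $M_i(\mu_i)$.*

*Proof.* All probabilities refer to uniformly random actions. Let $\mathcal Y_n^i$ be the view of $\phi_i$ of the first $n-1$ rounds. Set $\theta_n^i=u_n^i$ for $i\notin\mathcal I$. For $i\in\mathcal I$, define recursively
$$\theta_n^i=u_n^i-\mathbb E[u_n^i-\mu_i\mid\mathcal Y_n^i].$$
Assume that the conclusion holds for the rounds before $n$, and fix $i\in\mathcal I$.

The view determines the record, except for the vector $\zeta$ of those $z_l$ whose round named another arm. Let $\bar{\mathbb P}$ make these coordinates independent, equal to each of $\pm1$ with probability $q/2$, and zero otherwise.

The joint probability of the view and $\zeta$ is a power of $1/2$ determined by the view, times $\bar{\mathbb P}(\zeta)$, times $\prod(1+\theta_lv_l)$ over all pulls. Here $\theta_l$ refers to the pulled arm. By induction, the probability of the view alone is the same power of $1/2$, times $\prod(1+\mu_iv_l)$ over the pulls of $i$. The quotient depends only on the record, so $\theta_n^i$ is a function of the record.

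On pulls of $i$ use $1+\theta_lv_l\le(1+u_l^iv_l)(1+2\tau_l)$, and on other pulls use $1+\theta_lv_l\le2$. This gives
$$\mathbb P(\zeta\mid\mathcal Y_n^i)\le\bar{\mathbb P}(\zeta)\,2^{N_n^{-i}}\,e^{1/2}\,e^{\Lambda_n^i}.\tag{3}$$
Sum over those $\zeta$ for which $u_n^i\ne\mu_i$, and apply (2):
$$\mathbb P(u_n^i\ne\mu_i\mid\mathcal Y_n^i)\le e^{1/2}\tau_n\,e^{-2qe^\lambda n}\;\bar{\mathbb E}\big[(2e^\lambda)^{N_n^{-i}}\big]\le2\tau_n .$$
The last step uses that the expectation is at most $(1+2qe^\lambda)^n$. As $|u_n^i-\mu_i|\le\frac12$, we obtain $|\theta_n^i-u_n^i|\le\tau_n$.

By construction, $\mathbb E[\theta_n^i\mid\mathcal Y_n^i]=\mu_i$. The actions and observations of round $n$ are independent of earlier rounds. So, given the view, $w_n$ has mean $z_n\mu_i$ on a pull of $i$. In any other round $z_n$ is zero or has a hidden symmetric sign, and $w_n$ has mean zero. Thus round $n$ follows $M_i(\mu_i)$. ∎

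We also need a standard change of measure.

**Lemma 4.** *Let $\mathbb P,\mathbb P'$ be the laws of one algorithm in environments $\theta,\theta'$. Let $\nu$ be a bounded random round such that $\{\nu=n\}$ is determined by the record before round $n$. Let $F$ be determined by the record before round $\nu$. If the sum of $(\theta_n-\theta'_n)^2$ over the pulls before $\nu$ is always at most $\chi$, then*
$$\mathbb P'(F)\ge e^{-3\chi}\,\mathbb P(F)^2 .$$

*Proof.* Let $Y_n=d\mathbb P/d\mathbb P'$ on the rounds before $n$. A pull multiplies $Y$ by a factor whose second moment under $\mathbb P'$ is
$$1+\frac{(\theta_n-\theta'_n)^2}{1-\theta_n'^2}\le e^{3(\theta_n-\theta_n')^2}.$$
So $Y_n^2$, divided by the product of these exponentials, is a $\mathbb P'$-supermartingale. Hence $\mathbb E'Y_\nu^2\le e^{3\chi}$. Apply the Cauchy–Schwarz inequality to $\mathbb P(F)=\mathbb E'[Y_\nu\mathbf 1_F]$. ∎

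### 6.3 Two models of fixed size

Take $K=2$ and $d=50$, so that $H=52$. Take $\lambda=30$ and $\tau_n=e^{-2n}$. Call arm $i$ *free* in round $n$ if $N_n^{-i}\ge n/10$. Since $2qe^\lambda<0.1$, the right side of (2) is then at least $0.9n$, while $\Lambda_n^i\le n\log2$. So Lemma 3 places no constraint on a free arm.

**Three environments.** Fix $0<\epsilon\le\frac14$, and apply Lemma 3 with $\mathcal I=\{1,2\}$ to the following rules.

* In $\mathcal E_0$, $\mu_1=\mu_2=\frac14$. Both $u_n^i$ equal $0$ if both arms are free, and both equal $\frac14$ otherwise.
* For $i=1,2$, the environment $\mathcal E_i$ is the same, except that $\mu_i=\frac14+\epsilon$, and $u_n^i=\mu_i$ whenever $i$ is not free.

Write $\mathbb P_i$ for the law in $\mathcal E_i$, and $\mu^\star=\max(\mu_1,\mu_2)$. The *loss* of round $n$ is $\mu^\star+\tau_n$ minus the conditional mean of $w_n$. It is nonnegative. Let $R_n$ be the total loss of the first $n$ rounds. Then $2\Delta(\phi^\star,52n)-R_n$ is a martingale with bounded increments, plus a term of absolute value at most $\frac14$.

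Let $G_i=G_i(n_0,n_1)$ be the event that arm $i$ is free in all rounds of $[n_0,n_1]$.

**Staying with one model is costly.** On $G_i$, each of these rounds has loss at least $\epsilon$ in $\mathcal E_i$. Apply Lemma 4, with $\nu$ the first round from $n_0$ on in which $i$ is not free, capped at $n_1+1$. We may take $\chi=2n_0\epsilon^2+8\sum\tau_n^2\le2n_0\epsilon^2+1$. Hence
$$\mathbb P_i(G_i)\ge e^{-6n_0\epsilon^2-3}\,\mathbb P_0(G_i)^2 .\tag{4}$$

**Switching is costly.** In $\mathcal E_0$, outside $G_1\cup G_2$,
$$R_{2n}\ge n/8-1/4\quad\text{for some }n\in[n_0,n_1].\tag{5}$$
To see this, note that a round has loss at least $\frac14$ if it has no pull or if both arms are free. If $N_n^1+N_n^2\le n/2$ for some $n\in[n_0,n_1]$, the rounds without a pull give (5).

Otherwise $N^1>N^2$ in a round where arm 1 is not free, and $N^2>N^1$ in a round where arm 2 is not free. The difference changes by at most one per round, so $N_n^1=N_n^2>n/4$ for some $n$ in between. Both arms are then free in rounds $n,\dots,2n$, which gives (5).

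**Proof of Theorem 3(b).** Put $m=\lfloor T/52\rfloor$, $n_0=\lceil m^{2/3}\rceil$, $n_1=\lfloor m/2\rfloor$ and $\epsilon=n_0^{-1/2}$. If $\mathbb P_0(G_1\cup G_2)\le\frac12$, then (5) gives $\mathbb E_0R_m\ge n_0/16-1$. Otherwise $\mathbb P_0(G_i)\ge\frac14$ for some $i$, and (4) gives $\mathbb E_iR_m\ge e^{-9}\epsilon(n_1-n_0)/16$. Both bounds have order $T^{2/3}$. An unfinished last round earns nothing. ∎

**Proof of Theorem 4(b).** Put $\epsilon=\frac14$. Suppose $\mathbb P_0(G_i(n_0,\infty))>0$ for some $i$ and $n_0$. Letting $n_1\to\infty$ in (4) shows that this event has positive probability in $\mathcal E_i$. On it, $\liminf R_n/n\ge\frac14$. If there are no such $i$ and $n_0$, then (5) gives $\limsup R_n/n\ge\frac1{16}$ almost surely in $\mathcal E_0$.

So in one of the three environments, $\limsup R_n/n>0$ with positive probability. The strong law for martingales gives the first claim. If the series in the second claim converged, then $\sum_k2^{-k}R_{2^k}$ would be almost surely finite. As $R_n$ is nondecreasing, this would force $R_n/n\to0$ almost surely, a contradiction. ∎

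### 6.4 The exponent for $K$ models

We prove Theorem 5(b). Theorem 2(b) is its case $B=\infty$.

Put $L=\log T$ and $\lambda=15L$, and take the least $d$ with $2qe^\lambda T\le1$. Then $H=O(L)$. Put
$$m=\lfloor T/H\rfloor,\qquad\beta=\min\{T,\lfloor B/(30L)\rfloor\}\ge8 .$$

**Lemma 5.** *Suppose that for $i\in\mathcal I$ and $n\le m$ we have $|u_n^i-\mu_i|\le\epsilon$, and that $u_n^i\ne\mu_i$ only if*
$$N_n^{-i}\ge1\quad\text{and}\quad\epsilon^2N_n^i\le\min(N_n^{-i},\beta).\tag{6}$$
*Then there is an environment in which each $\phi_i$ with $i\in\mathcal I$ is Markov with MDP $M_i(\mu_i)$ and carry-over at most $B$. In it, the expected reward of any algorithm up to time $T$ is within 1 of its expected reward in the ideal environment $\theta=u$.*

*Proof.* Let $\tau_n=T^{-4}$ for $n\le m$, and $\tau_n=0$ afterwards. For $i\in\mathcal I$, define $\tilde u$ and its sums $\tilde\Lambda$ recursively. Put $\tilde u_n^i=u_n^i$ if $n\le m$ and $|\tilde\Lambda_n^i|\le10L\min(N_n^{-i},\beta)$, and $\tilde u_n^i=\mu_i$ otherwise. Leave the other arms unchanged. For $N_n^{-i}\ge1$, the right side of (2) is at least $15LN_n^{-i}-1-4L\ge10LN_n^{-i}$. So Lemma 3 applies to $\tilde u$, and we take the environment it provides.

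In the ideal environment, $e^{-\Lambda_n^i}$ and $e^{\Lambda_n^i-2\epsilon^2N_n^i}$ are nonnegative supermartingales. By the maximal inequality, with probability at least $1-2KT^{-4}$,
$$|\Lambda_n^i|\le2\epsilon^2N_n^i+4L\quad\text{for all }i\in\mathcal I,\ n\le m .$$
On this event, (6) implies by induction that $\tilde u=u$ throughout. The two interactions can therefore be coupled to agree up to time $T$, except with probability $2KT^{-4}+\sum\tau_n\le3T^{-3}$. This proves the claim about rewards.

For the carry-over, fix a history and a $\phi_i$-policy started afresh, and compare the probability of a continuation of the view with its probability in $M_i(\mu_i)$. Only rewards contribute to the ratio. The current round contributes a factor of at most 4, and rounds after $m$ contribute 1.

For the rounds in between, condition on the record through the current round and compute as for (3). We always have $|\tilde\Lambda^i|\le10\beta L+\log2$. The number $N$ of new pulls of other arms satisfies $\bar{\mathbb E}\,2^N\le e^{qm}\le e$. The whole ratio is thus at most $4\cdot e^{3/2}\cdot4e^{20\beta L}\le e^{30\beta L}\le e^B$. ∎

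It remains to work in ideal environments. There, the loss of a round is the comparator's nominal mean minus the conditional mean of $w_n$. All losses below are nonnegative. By Lemma 5, the expected regret is at least half the expected total loss of the first $m$ rounds, minus 1.

**Exposed arms.** Take an integer $W$ with $16\le W\le m/4$. Put $\epsilon=W^{-1/2}$ and $n^*=\lceil m/2\rceil$. Arm $i$ is *exposed* from the first round $n$ in which
$$N_n^i\ge W\min\{\max(N_n^{-i},1),\beta\}.$$
An arm becomes exposed only just after one of its own pulls, so arms are exposed one at a time. By induction on $j$,
$$\text{the $j$-th exposed arm has at least $W\min(W^{j-1},\beta)$ pulls.}\tag{7}$$

**Alternatives.** Let $\mathbb P_0$ refer to the environment with all $u_n^i=\epsilon$. In $\mathcal E_i^+$ put $\mu_i=2\epsilon$, and in $\mathcal E_i^-$ put $\mu_i=0$. The other nominal means are $\epsilon$, and $\mathcal I$ contains all arms. The rules are:

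* In both, $u_n^i=\epsilon$ while $i$ is unexposed and $N_n^{-i}\ge1$. Otherwise $u_n^i=\mu_i$.
* In $\mathcal E_i^+$, the other arms always have $u_n^j=\epsilon$.
* In $\mathcal E_i^-$, the other arms have $u_n^j=0$ once all arms are exposed with $i$ the last. Otherwise they have $u_n^j=\epsilon$.

Condition (6) holds for arm $i$ by the definition of exposure. By (7), it holds for the other arms of $\mathcal E_i^-$ provided that
$$m/W\le\min(W^K,\beta).\tag{8}$$

Let $F_i^+$ be the event that $i$ is unexposed in round $n^*$. Let $F_i^-$ be the event that all arms are exposed by round $n^*$, with $i$ the last. Until $i$ is exposed, $\mathcal E_i^\pm$ differs from the reference environment only on the at most $W$ pulls of $i$ made while $N^{-i}=0$. Apply Lemma 4 with $\chi=1$, stopping at the exposure of $i$ or at $n^*$, whichever comes first. In $\mathcal E_i^\pm$, the event $F_i^\pm$ then has probability at least $e^{-3}\mathbb P_0(F_i^\pm)^2$.

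On $F_i^+$ the loss in $\mathcal E_i^+$ is at least $\epsilon(m/2-W)$. On $F_i^-$, all arms of $\mathcal E_i^-$ have mean zero from round $n^*$ on, and the loss is at least $\epsilon m/2$. Hence
$$\text{the expected loss in $\mathcal E_i^\pm$ is at least }\ e^{-3}\,\mathbb P_0(F_i^\pm)^2\,\epsilon m/4 .\tag{9}$$

Each choice of $W$ below is at most $m/4$ for large $T$.

**Few models.** Let $K<4(1+\log_2T)$. Take $W=\lceil\max\{16,m^{1/(K+1)},m/\beta\}\rceil$, which satisfies (8). The $2K$ events $F_i^\pm$ cover all outcomes, so one of them has $\mathbb P_0$-probability at least $1/(2K)$. By (9), some alternative has expected loss at least
$$cK^{-2}\min\{m^{1-1/(2K+2)},\sqrt{\beta m}\}.\tag{10}$$

**Many models.** Let $K\ge4(1+\log_2T)$. Take $W=\lceil\max\{16,4m/(K\beta)\}\rceil$. By (7) and $\beta\le T$, at most $1+\log_2T+m/(W\beta)\le K/2$ arms are exposed by round $m$. So $\mathbb P_0(F_i^+)\ge\frac12$ for some $i$. By (9), the expected loss in $\mathcal E_i^+$ is at least
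$$c\min\{m,\sqrt{K\beta m}\}.\tag{11}$$

**Non-Markov models allowed.** Take $W=\lceil\max\{16,m/\beta\}\rceil$. For $i=1,2$, define an environment with $\mathcal I=\{i\}$, $\mu_i=\epsilon$ and comparator $\phi_i$. Before round $n^*$, all $u_n^j$ equal $\epsilon$. From then on all equal zero, except that $u_n^i$ stays at $\epsilon$ if $N_{n^*}^{-i}<m/8$. Condition (6) holds because $m/W\le\min(m/16,\beta)$.

The rounds before $n^*$ have the same law in both environments. If $N_{n^*}^{-i}\ge m/8$ for some $i\in\{1,2\}$, the loss in environment $i$ is at least $\epsilon m/2$. If not, there were fewer than $m/4$ pulls before $n^*$, and the loss in both is at least $\epsilon(m/4-1)$. So one of the two has expected loss at least
$$c\min\{m,\sqrt{\beta m}\}.\tag{12}$$

**Putting all steps together.** We have $m\ge cT/L$ and $\beta\ge c\min\{T,B/L\}$. With few models, $K=O(L)$. Hence (11) and (12) give the first claim of Theorem 5(b), and (10) and (11) give the second. ∎

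## 7. Outlook

The rates above are tight in the sense stated in the introduction, but three gaps remain.

First, we have not optimized the dependence on $S$, $A$ and $D$. The bounds of Theorem 4 also differ by powers of $\log\log T$.

Second, take two models and a known number $X$ of hidden states. Theorems 1 and 5 show that the regret becomes small compared with $T$ when $T$ exceeds $X$, up to logarithmic factors. Beyond that point our upper bound has order $\sqrt{XT}$, and we do not know whether $X+\sqrt T$ is attainable. The environments of Lemma 3 depend on the whole record, so they do not decide this.

Third, Theorem 4(a) needs every model to be Markov. With non-Markov models no uniform rate exists, by Theorem 1. It is open whether a single algorithm can still have expected regret $o(T)$ in each fixed environment.
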